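# Minimax Estimation of Causal Effects With Interference Within Groups and Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

Hudgens and Halloran (2008) showed that two-stage randomization gives unbiased estimators of direct, indirect, total, and overall effects when interference is confined to groups. We ask how accurately each effect can be estimated by any design, possibly adaptive, and any estimator, when outcomes lie in $[0,1]$ and interference within groups is unrestricted. For strategies that treat fixed, different numbers of individuals in each of $N$ groups, the minimax mean squared error is $(1+\sqrt N)^{-2}$, up to a relative error of at most twice the largest probability that either strategy gives to one assignment. The value is exact for groups with common, sufficiently large numbers of treated and untreated individuals. Bounds and an explicit design are also given for arbitrary strategies. For groups of common size, with common numbers of at least two treated and two untreated individuals, we expand the minimax risk uniformly in the group size. The correction to $1/N$ is governed by the lowest eigenvalue of a Schrödinger operator and has three regimes. For indirect, total, and overall effects, the balanced two-stage design attains this expansion after shrinkage of its estimator, and stratified interference changes only the second-order term.

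KEY WORDS: Group-randomized trials; Minimax risk; Optimal design; Partial interference; Shrinkage.

## 1. INTRODUCTION

### 1.1 Background and Outline

Vaccinating one person can protect another, and a housing voucher can affect a household that did not receive it. Building on Halloran and Struchiner (1995) and Sobel (2006), Hudgens and Halloran (2008), hereafter HH, defined four causal effects for a population of groups with no interference between groups. Their Theorems 1–3 give unbiased estimators when both stages of randomization assign fixed numbers. Their Theorems 4–9 give unbiased or conservative variance estimators under a further assumption, stratified interference. Later work supplied weighted estimators for other strategies and designs (Tchetgen Tchetgen and VanderWeele 2012; Aronow and Samii 2017; Basse and Feller 2018) and limiting distributions (Liu and Hudgens 2014). These results describe particular procedures and leave open how small the error can be made.

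Without interference, that question has recently been answered for bounded outcomes. Aronow and Lopatto (2026) solved the unbiased problem in survey sampling. Hull (2026) showed that independent fair assignment is minimax for the average treatment effect, with an estimator given by a finite convex program. Sudijono, Dobriban, and Tchetgen Tchetgen (2026) showed that the minimax risk for $N$ units is $N^{-1}-cN^{-4/3}+o(N^{-4/3})$, where $c$ comes from the Airy function. One cannot apply these results by treating groups as units, because a group has many potential values under each strategy and reveals only one. Minimax problems under interference have been studied by Kandiros, Harshaw, and Sävje (2026), Karwa and Airoldi (2026), and Delarue and Lobel (2026). To our knowledge, neither the finite-sample minimax risk nor its second-order term has been found for the HH effects with unrestricted interference within groups.

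In this article we obtain both, under the conditions of Section 4. After fixing notation (Sec. 2), we write the four effects in a common form (Sec. 3). Theorem 1 extends the unbiased estimators and conservative variance estimators to arbitrary strategies, using classical tools. The main results are Theorems 2 and 4, on the minimax risk for each $N$, and Theorem 5, on its dependence on group size and stratified interference. Theorem 3 improves the HH estimators within the balanced two-stage design. Examples follow (Sec. 5), and the Appendix contains the proofs.

### 1.2 Motivating Example

Suppose a vaccine trial compares 30% with 50% coverage in $N$ large communities, assigning half of the communities to each level. Table 1 shows the largest mean squared error (MSE) for the indirect effect over all potential outcomes in $[0,1]$. With 10 communities, multiplying the HH estimate by $3/4$ lowers this error by 44%. The last column shows that little more could be gained from any other design or estimator.

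Table 1. Maximum MSE for the indirect, total, or overall effect with large groups

| $N$ | HH estimator | Shrunken HH estimator | Best design and estimator |
|---|---|---|---|
| 6 | .2000 | .0955 | .0840 |
| 10 | .1111 | .0625 | .0577 |
| 26 | .0400 | .0278 | .0269 |
| 50 | .0204 | .0156 | .0154 |

## 2. PRELIMINARIES

### 2.1 Potential Outcomes

There are $N\ge2$ groups, and group $i$ has $n_i$ members. A *program* for group $i$ is a treatment vector $\mathbf z\in\{0,1\}^{n_i}$. The potential outcomes $Y_{ij}(\mathbf z)$ are fixed and do not depend on the programs of other groups. We assume throughout:

*Assumption 1.* All potential outcomes lie in $[0,1]$.

Interference is *stratified* if $Y_{ij}(\mathbf z)$ depends on $\mathbf z$ only through $z_j$ and the number treated. This is assumed only where stated.

### 2.2 Treatment Assignment Mechanisms

A *strategy* $\psi$ specifies a distribution $\psi_i$ on the programs of each group. It is *mixed* if $\psi_i$ is uniform on the programs that treat exactly $K_{i\psi}$ individuals, where $0<K_{i\psi}<n_i$. Two strategies $\phi$ and $\psi$ define the estimands, but the experiment need not follow either.

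A *design* gives each group one program $\mathbf Z_i$ and observes the outcomes of that group. It may handle groups one at a time, choosing the next group and its program at random in the light of earlier outcomes. It is *nonadaptive* if it ignores those outcomes. The *balanced two-stage design* of HH, for even $N$, assigns a uniformly chosen half of the groups to each strategy and then draws the programs independently. An *estimator* is any function, possibly randomized, of the record of the experiment.

## 3. CAUSAL ESTIMANDS

### 3.1 Direct, Indirect, Total, and Overall Effects

For $z=0,1$, put

$$a_{ij}^{z,\psi}(\mathbf z)=\frac{\psi_i(\mathbf z)\,I[z_j=z]}{n_i\Pr_\psi(Z_{ij}=z)},$$

where the denominator is assumed positive whenever it is used. Each group average effect of HH has the form $\theta_i=\sum_{\mathbf z}\sum_jw_{ij}(\mathbf z)Y_{ij}(\mathbf z)$, with

$$w_{ij}=\begin{cases}a_{ij}^{0,\psi}-a_{ij}^{1,\psi}&\text{(direct)},\\ a_{ij}^{0,\phi}-a_{ij}^{0,\psi}&\text{(indirect)},\\ a_{ij}^{0,\phi}-a_{ij}^{1,\psi}&\text{(total)},\\ (\phi_i-\psi_i)/n_i&\text{(overall)}.\end{cases}$$

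We call the last three the *between-strategy* effects. The population average effect is $\theta=\sum_i\theta_i/N$, and we write $\sigma^2=\sum_i(\theta_i-\theta)^2/(N-1)$. For a given effect, the minimax risk is

$$R=\inf_{\text{design},\ \delta}\ \sup_Y\ E(\delta-\theta)^2,$$

where $\delta$ ranges over all estimators.

### 3.2 A Common Representation

Define

$$L_i=\frac12\sum_{\mathbf z}\sum_j|w_{ij}(\mathbf z)|,\qquad P_i(\mathbf z)=\frac{\sum_j|w_{ij}(\mathbf z)|}{2L_i},\qquad x_i(\mathbf z)=\frac{\sum_jw_{ij}(\mathbf z)\{2Y_{ij}(\mathbf z)-1\}}{\sum_j|w_{ij}(\mathbf z)|}.$$

We suppose every $L_i>0$. Then $P_i$ is a probability distribution, and on its support the *score* $x_i$ lies in $[-1,1]$. The weights of each group sum to zero, so

$$\theta_i=L_i\sum_{\mathbf z}P_i(\mathbf z)x_i(\mathbf z).\tag{1}$$

Let

$$X_i=x_i(\mathbf Z_i),\qquad B=\frac1{N^2}\sum_iL_i^2,\qquad \rho=\max_{i,\mathbf z}P_i(\mathbf z).$$

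Some results concern the strategies used by HH.

*Assumption 2.* The strategies $\phi$ and $\psi$ are mixed, with $K_{i\phi}\ne K_{i\psi}$ for every $i$.

Under Assumption 2, $L_i=1$ for all four effects, and $1/\rho$ is at least the smallest of the numbers $\binom{n_i}{K_{i\phi}}$ and $\binom{n_i}{K_{i\psi}}$. For the direct effect, $P_i=\psi_i$ and $X_i$ is the untreated mean minus the treated mean.

For a between-strategy effect, $P_i=(\phi_i+\psi_i)/2$. Let $\widehat Y_i$ be the observed mean among the untreated, the treated, or all members, as the effect requires. The score is $2\widehat Y_i-1$ under $\phi$ and $1-2\widehat Y_i$ under $\psi$. In the balanced two-stage design, the HH estimator $\widehat{CE}$ therefore equals $\sum_iX_i/N$.

## 4. INFERENCE

### 4.1 Unbiased Estimators

Let *design* $P$ draw $\mathbf Z_i$ from $P_i$ independently across groups, and let $T=\sum_iL_iX_i/N$.

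**Theorem 1.** Let the strategies and group sizes be arbitrary.

(a) Under design $P$, we have $E(T)=\theta$, $\operatorname{Var}(T)\le B$, and

$$E\left\{\frac{\sum_i(L_iX_i-T)^2}{N(N-1)}\right\}=\operatorname{Var}(T)+\frac{\sigma^2}N.\tag{2}$$

(b) Under any design, every unbiased estimator has maximum variance at least $(1-\rho)B$. If the design is nonadaptive and $\mathbf Z_i$ has distribution $Q_i$, its maximum variance is at least

$$\frac1{N^2}\sum_iL_i^2\left\{\sum_{\mathbf z:P_i(\mathbf z)>0}\frac{P_i(\mathbf z)^2}{Q_i(\mathbf z)}-\rho\right\}.\tag{3}$$

*Remark.* Design $P$ follows the importance sampling rule of Kahn and Marshall (1953). The centering at $1/2$ is that of Aronow and Lopatto (2026), and (3) is a bound of the type due to Godambe and Joshi (1965).

### 4.2 Minimax Estimators

We now allow bias. Let

$$e_i=\frac{L_i^2}{(\sum_lL_l^4)^{1/2}},\qquad \bar e=\frac{(\sum_iL_i^4)^{1/2}}{\sum_iL_i^2},\qquad \widetilde T=\frac1N\sum_i\frac{L_iX_i}{1+e_i}.$$

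**Theorem 2.** For arbitrary strategies and group sizes,

$$\frac{(1-\rho)^2B}{(1+\bar e)^2}\ \le\ R\ \le\ \frac1{N^2}\sum_i\frac{L_i^2}{(1+e_i)^2}\ \le\ \frac B{(1+\bar e)^2}+3B\max_ie_i^2.\tag{4}$$

The third expression bounds the MSE of $\widetilde T$ under design $P$.

**Corollary.** Under Assumption 2, for each of the four effects,

$$\frac{(1-\rho)^2}{(1+\sqrt N)^2}\le R\le\frac1{(1+\sqrt N)^2}.$$

At fixed coverage levels, $\rho$ is exponentially small in the smallest group size. The estimator in this case is $T\sqrt N/(1+\sqrt N)$, which uses the binomial shrinkage of Hodges and Lehmann (1950). The next result shows that the balanced two-stage design loses at most one group relative to this upper bound.

**Theorem 3.** Under Assumption 2, consider a between-strategy effect and the balanced two-stage design with $N\ge4$. Let $c=\sqrt{N-1}/(1+\sqrt{N-1})$.

(a) The maximum MSE of $\widehat{CE}$ is $1/(N-1)$. That of $c\,\widehat{CE}$ is $(1+\sqrt{N-1})^{-2}$.

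(b) Let $\widehat V$ be the variance estimator in Theorems 7–9 of HH, namely $2/N$ times the sum of the two within-strategy sample variances of the $\widehat Y_i$. Then

$$E\{(2c-1)\widehat V+(1-c)^2\widehat{CE}^{\,2}\}=E(c\,\widehat{CE}-\theta)^2+(2c-1)\sigma^2/N.$$

Thus the MSE of the improved estimator has a conservative estimator, which is unbiased exactly when the group effects are equal. Stratified interference is not needed. The formula is an analog of the risk estimate of Stein (1981).

*Assumption 3.* Assumption 2 holds, and $n_i=n$, $K_{i\phi}=K_\phi$, and $K_{i\psi}=K_\psi$ for all $i$.

Write $K_*=\min(K_\phi,\,n-K_\phi,\,K_\psi,\,n-K_\psi)$.

**Theorem 4.** For every $N$ there is a number $K_N$ such that, under Assumption 3 with $K_*\ge K_N$, each of the four effects has $R=(1+\sqrt N)^{-2}$.

### 4.3 Group Size and Stratified Interference

When there are many small groups, the bounds of Theorem 2 no longer agree to second order, and nonlinear shrinkage does better. Under Assumption 3, define an integer $M$ in three cases:

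(i) For the direct effect, $M=\binom n{K_\psi}$.

(ii) For a between-strategy effect with $K_*\ge2$, $M=2\operatorname{lcm}\{\binom n{K_\phi},\binom n{K_\psi}\}$.

(iii) For a between-strategy effect with $K_*\ge2$, when the supremum defining $R$ is restricted to stratified interference, $M=2$.

Let $h=2/M$, and let $W$ be the piecewise linear function that interpolates $t^2$ at the points of $1+h\mathbb Z$. Define

$$\Lambda=\min\left\{\int_{\mathbb R}\Big(\frac4Nu'^2+Wu^2\Big):\ \int_{\mathbb R}u^2=1\right\}.\tag{5}$$

This is the lowest eigenvalue of $-(4/N)\,d^2/dt^2+W$. Because $W$ is continuous, even, and tends to infinity, the minimum is attained by a positive, even, twice continuously differentiable eigenfunction $u$ (Reed and Simon 1978, chap. XIII). Put

$$\varepsilon=\frac2{\sqrt N},\qquad \kappa=\varepsilon+(\varepsilon h)^{2/3},\qquad T^\dagger=T+\frac2{N(1+6\kappa)}\,\frac{u'(T)}{u(T)}.$$

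**Theorem 5.** Under Assumption 3, in each of cases (i)–(iii),

$$R=\frac1N\Big[1-\Lambda\{1+O(N^{-1/6})\}\Big],\tag{6}$$

where the implied constant is absolute. The maximum MSE of $T^\dagger$ under design $P$ has the same expansion. In cases (ii) and (iii), so does its maximum MSE under the balanced two-stage design.

**Corollary.** Let $\zeta=1.0187\ldots$, where $-\zeta$ is the largest zero of the derivative of the Airy function. As $N\to\infty$, with $M$ allowed to vary,

$$\frac1N-R\ \sim\ \begin{cases}2N^{-3/2}&\text{if }M/N^{1/4}\to\infty,\\ \zeta\,(4/M)^{2/3}N^{-4/3}&\text{if }M/N^{1/4}\to0\text{ and }M\text{ is even},\\ M^{-2}N^{-1}&\text{if }M/N^{1/4}\to0\text{ and }M\text{ is odd}.\end{cases}$$

*Remark.* For $M=2$ this is the expansion that Sudijono et al. (2026) found without interference. Case (iii) shows that stratified interference restores that expansion at every group size with $K_*\ge2$. The link between second-order minimaxity and a lowest eigenvalue goes back to Levit (1980) and Bickel (1981).

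*Remark.* By cases (ii) and (iii), stratified interference leaves the leading term $1/N$ unchanged for between-strategy effects. The direct effect behaves differently. Under stratified interference, the variance formula in Section A.5 of HH bounds its minimax risk by $n^2/\{4NK_\psi(n-K_\psi)(n-1)\}$. At fixed coverage this is smaller than the risk in case (i) by a factor of order $n$.

## 5. EXAMPLES

### 5.1 Housing Vouchers

Suppose $\psi$ and $\phi$ give vouchers independently, with probabilities $\alpha$ and $\alpha'$ in $(0,1)$, in neighborhoods of $n$ households. For the overall effect, $L_i$ is the total variation distance between the strategies, and $P_i$ is proportional to $|\phi_i-\psi_i|$. A design that randomizes neighborhoods between the two strategies has $Q_i$ equal to a mixture of them. With $K$ binomial$(n,\alpha)$,

$$\sum_{\mathbf z}\frac{P_i(\mathbf z)^2}{Q_i(\mathbf z)}\ \longrightarrow\ \frac{\operatorname{Var}(K)}{(E|K-n\alpha|)^2}\qquad\text{as }\alpha'\to\alpha.$$

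If we then let $n\to\infty$, this ratio tends to $\pi/2$ and $\rho$ tends to $0$. By (3), in this limit every unbiased estimator under such a design has maximum variance at least $\pi/2$ times that of $T$ under design $P$. For overlapping strategies, the choice of design therefore matters at first order.

### 5.2 Vaccines

The hypothetical cholera trial of HH has five groups, two of them assigned to $\psi$. If all outcomes equal 1 in two groups and 0 in the rest, each of their between-strategy estimators has MSE $1/4$. Every group has more than 18,000 members, so Theorem 2 gives $R=.0955$ to the digits shown.

The range $[0,1]$ is pessimistic for a rare disease. However, the upper bounds in Theorem 3 use only the range of the group means $\widehat Y_i$. If these lie in an interval of length $b$, the bounds are multiplied by $b^2$ and $c$ is unchanged. A balanced trial can thus use $c\,\widehat{CE}$ without knowing $b$.

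## 6. DISCUSSION

For bounded outcomes and mixed strategies in large groups, the best attainable worst-case error for each HH effect has a closed form. For between-strategy effects, the balanced two-stage design is nearly optimal, and almost all of the available gain comes from shrinking its estimator.

The gain concerns the worst case. In Theorem 3, shrinkage lowers the MSE exactly when $\theta^2<(1+2\sqrt{N-1})\operatorname{Var}(\widehat{CE})$. The effects are also considered one at a time, and design $P$ for the direct effect assigns every group to $\psi$.

Several questions remain. The bounds in Theorem 2 need not be close when a strategy gives high probability to one program, as the strategy of treating nobody does. Theorem 4 gives no explicit value of $K_N$. Theorem 5 does not cover unequal group sizes or the direct effect under stratified interference.

## APPENDIX: PROOFS OF THEOREMS 1–5

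All minimax lower bounds use the following construction. Given a sign $x_i(\mathbf z)\in\{-1,1\}$ for every group and program, set

$$Y_{ij}(\mathbf z)=\begin{cases}\{1+x_i(\mathbf z)\}/2&\text{if }w_{ij}(\mathbf z)\ge0,\\ \{1-x_i(\mathbf z)\}/2&\text{otherwise}.\end{cases}$$

These outcomes are binary, and their scores are the given signs. Observing group $i$ reveals exactly $X_i=x_i(\mathbf Z_i)$.

Suppose the signs are random, independent across groups, with $Ex_i(\mathbf z)=a_i$ for every $\mathbf z$. Under any design, the probability of a record is then

$$q\prod_i\frac{1+a_iX_i}2,\tag{A.1}$$

where $q$ is the product of the design's choice probabilities. The factor $q$ depends only on the record, and for fixed $\mathbf X=(X_1,\ldots,X_N)$ it sums to one over orders and programs. Hence the $X_i$ are independent with means $a_i$, and $\mathbf X$ is sufficient for $(a_1,\ldots,a_N)$. If the signs are also independent within groups, conditioning on the record does not change the distribution of the unobserved signs. We repeatedly bound maximum risk below by average risk.

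### A.1 Proof of Theorem 1

By (1), the variables $L_iX_i$ are independent with means $\theta_i$ and variances at most $L_i^2$. Part (a) follows from this and from

$$E\sum_i(L_iX_i-T)^2=\frac{N-1}N\sum_i\operatorname{Var}(L_iX_i)+(N-1)\sigma^2.$$

For (b), let all signs be independent and fair, and let $Q_i$ be the resulting distribution of $\mathbf Z_i$. The variables $G_{i\mathbf z}=X_iI[\mathbf Z_i=\mathbf z]$ have second moments $Q_i(\mathbf z)$ and are orthogonal. Indeed, within a group their products vanish, and for two groups the sign observed later is fair given the past and its own program.

Let $\delta$ be unbiased with finite maximum variance. Unobserved signs remain fair given the record, so

$$E(\delta G_{i\mathbf z})=E\{\delta x_i(\mathbf z)\}=E\{\theta x_i(\mathbf z)\}=L_iP_i(\mathbf z)/N.$$

Bessel's inequality gives $E\delta^2\ge N^{-2}\sum_iL_i^2\sum_{\mathbf z}P_i(\mathbf z)^2/Q_i(\mathbf z)$. Also, $E\theta^2=N^{-2}\sum_iL_i^2\sum_{\mathbf z}P_i(\mathbf z)^2\le\rho B$. The average variance $E\delta^2-E\theta^2$ is therefore at least (3). Finally, $\sum_{\mathbf z}P_i^2/Q_i\ge1$ by the Cauchy–Schwarz inequality.

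### A.2 Proof of Theorem 2

*Upper bounds.* Put $c_i=L_i/(1+e_i)$ and $\mu_i=EX_i$, so that $L_i-c_i=e_ic_i$. Because $\sum_ie_i^2=1$, the Cauchy–Schwarz inequality gives

$$N^2E(\widetilde T-\theta)^2\le\sum_ic_i^2(1-\mu_i^2)+\Big(\sum_ie_ic_i\mu_i\Big)^2\le\sum_ic_i^2.$$

The mean of the $e_i$ with weights proportional to $L_i^2$ is $\bar e$. The second derivative of $(1+e)^{-2}$ is at most 6 for $e\ge0$. Taylor expansion about $\bar e$ gives the last inequality in (4).

*Lower bound.* Let $A(s)=\sum_i\log\cosh(L_is)$. Give $s$ the density proportional to $\exp\{-\bar eA(s)\}$, a conjugate prior in the sense of Diaconis and Ylvisaker (1979). Given $s$, let all signs be independent, with mean $t_i=\tanh(L_is)$ in group $i$. Then

$$E(N\theta\mid s,\text{record})=\sum_iL_iP_i(\mathbf Z_i)X_i+\sum_iL_i\{1-P_i(\mathbf Z_i)\}t_i.$$

The $t_i$ increase with $s$, so their posterior covariances are nonnegative. Since $A'=\sum_iL_it_i$,

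$$\operatorname{Var}(N\theta\mid\text{record})\ge(1-\rho)^2\operatorname{Var}(A'\mid\mathbf X).\tag{A.2}$$

By (A.1), the posterior density is proportional to $\exp\{s\sum_iL_iX_i-(1+\bar e)A(s)\}$. The prior and posterior decay exponentially, and integration by parts gives

$$\operatorname{Var}(A'\mid\mathbf X)=\frac{E(A''\mid\mathbf X)}{1+\bar e},\qquad \bar e\,E(A'^2)=EA''.$$

For $s\ne0$, compare the probability vectors $p_i=L_it_i/A'$ and $r_i=L_i^2/\sum_lL_l^2$. Both increase with $L_i$, while $p_i/r_i$ decreases with $L_i$. Thus $r_i-p_i$ sums to zero and changes sign at most once, from negative to positive. It follows that $\sum_i(r_i-p_i)(r_i+p_i)\ge0$, so $\sum_ip_i^2\le\sum_ir_i^2=\bar e^2$. Therefore

$$\sum_iL_i^2=EA''+E\sum_iL_i^2t_i^2\le EA''+\bar e^2E(A'^2)=(1+\bar e)EA''.$$

Consequently,

$$E\operatorname{Var}(A'\mid\mathbf X)\ge\frac{\sum_iL_i^2}{(1+\bar e)^2}.\tag{A.3}$$

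Combining (A.2) and (A.3) proves the lower bound. The corollary is the case $L_i=1$.

### A.3 Proof of Theorem 3

Generate the design by choosing a uniform pairing $\Pi$ of the groups and tossing a fair coin within each pair. Write $\theta_i\pm m_i$ for the means of $X_i$ under the two strategies, so that $m_i^2\le\operatorname{Var}(X_i)\le1$. Given $\Pi$, the pairs are independent, $\widehat{CE}$ has mean $\theta$, and

$$v_\Pi\equiv N\operatorname{Var}(\widehat{CE}\mid\Pi)=\frac1N\Big\{\sum_i\operatorname{Var}(X_i)-2\sum_{\{i,l\}\in\Pi}m_im_l\Big\}.\tag{A.4}$$

Two given groups are paired with probability $1/(N-1)$, and $-\sum_{i\ne l}m_im_l\le\sum_im_i^2$. Hence

$$\operatorname{Var}(\widehat{CE})\le\frac{\sum_i\operatorname{Var}(X_i)}{N(N-1)}\le\frac{1-\theta^2}{N-1}.\tag{A.5}$$

The MSE of $c\,\widehat{CE}$ is thus at most

$$\frac{c^2(1-\theta^2)}{N-1}+(1-c)^2\theta^2=(1+\sqrt{N-1})^{-2}.$$

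Both values in (a) are attained when all outcomes equal 1 in half of the groups and 0 in the other half.

For (b), draw a program under each strategy for every group in advance. Let $D_i$ be the difference between the two resulting values of $\widehat Y_i$, so the $D_i$ are independent with means $\theta_i$. Given these draws, the experiment is completely randomized and $\widehat{CE}$ has mean $\bar D$. By the identity of Splawa-Neyman (1990), the conditional mean of $\widehat V$ exceeds the conditional variance of $\widehat{CE}$ by $\sum_i(D_i-\bar D)^2/\{N(N-1)\}$.

As in (2), this excess has expectation $\operatorname{Var}(\bar D)+\sigma^2/N$. Therefore $E\widehat V=\operatorname{Var}(\widehat{CE})+\sigma^2/N$. Part (b) follows because $E\widehat{CE}^{\,2}=\operatorname{Var}(\widehat{CE})+\theta^2$ and $(2c-1)+(1-c)^2=c^2$.

### A.4 Proof of Theorem 4

Let $M_\phi=\binom n{K_\phi}$, $M_\psi=\binom n{K_\psi}$, and $d=\gcd(M_\phi,M_\psi)$. We use an observation of Erdős and Szekeres (1978). Write the two coefficients as $\binom nr$ and $\binom nl$, with $K_*=r\le l\le n/2$. The identity $\binom nl\binom lr=\binom nr\binom{n-r}{l-r}$ shows that $\binom nr/d$ divides $\binom lr$. Hence

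$$d\ge\binom nr\Big/\binom lr\ge2^{K_*}.\tag{A.6}$$

Let $t$ belong to the grid $\{-1+2j/d:0\le j\le d\}$. Independently in each group, give the sign $+1$ to a uniformly chosen fraction $(1+t)/2$ of the programs of each strategy, and $-1$ to the rest. Here and below, any remaining program copies the sign of one fixed program of $\psi$. Then $\theta=t$, and every sign has mean $t$. By (A.1), $R$ is at least the Bayes risk for estimating $t$ from $N$ independent signs, for any prior on the grid.

That Bayes risk depends only on the first $N+1$ moments of the prior. By (A.3) with $L_i=1$, it is at least $(1+\sqrt N)^{-2}$ for the distribution of $\tanh s$. It remains to match the moments of this distribution on the grid.

Its moment vector is interior to the convex hull of the curve $(t,\ldots,t^{N+1})$, $|t|\le1$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with zero integral against a positive density. The vector is therefore interior to the convex hull of finitely many points of the curve, and it stays so when those points move slightly. By (A.6), they can be moved to the grid once $K_*$ is large enough. Theorem 2 supplies the matching upper bound.

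### A.5 Proof of Theorem 5

All implied constants below are absolute. Note that $h\le1$, $\varepsilon\le\kappa$, $\varepsilon h\le\kappa^{3/2}$, and $\kappa=O(N^{-1/3})$.

*Step 1: The eigenvalue.* Between adjacent lattice points $a$ and $a+h$,

$$W(t)=t^2+(t-a)(a+h-t).$$

Thus $W-t^2$ lies in $[0,h^2/4]$ and has Lipschitz constant $h$. The function $W$ is even and convex. It equals $h|t|$ on $[-h,h]$ if $M$ is even, and $h^2/4$ on $[-h/2,h/2]$ if $M$ is odd. With $W_0=W-W(0)$, it follows that

$$W\ge\max(t^2,h|t|/2),\qquad 0\le W_0\le t^2+h|t|,\qquad |W'|\le2|t|+h\le2\sqrt{W_0}+2h.\tag{A.7}$$

Replacing $W$ in (5) by $t^2$ or $b|t|$ gives the classical eigenvalues $\varepsilon$ and $\zeta(\varepsilon b)^{2/3}$, respectively. So $\Lambda\ge\varepsilon$ and $\kappa=O(\Lambda)$. Taking as trial function the square root of a centered normal density with variance $\varepsilon^2/\kappa$ gives

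$$0\le\Lambda-W(0)\le\frac\kappa4+\frac{\varepsilon^2}\kappa+\frac{\varepsilon h}{\sqrt\kappa}\le3\kappa.\tag{A.8}$$

*Step 2: The eigenfunction.* Put $f=-\varepsilon u'/u$ and $k=\varepsilon f'$. The equation $\varepsilon^2u''=(W-\Lambda)u$ gives

$$k=f^2-W+\Lambda,\qquad k'=2fk/\varepsilon-W'\quad\text{off the lattice}.\tag{A.9}$$

On $[0,\infty)$, the function $u$ starts with slope zero and is concave and then convex. Being positive and square integrable, it is nonincreasing there, so $f\ge0$.

We claim that $0\le k\le6\kappa$. Since $k$ is even, consider $t\ge0$. If $k$ were negative at some point, (A.9) would make it nonincreasing from that point on. Then $f$ would eventually be negative, a contradiction.

Wherever $k>6\kappa$, (A.8) and (A.9) give $f^2\ge k/2+W_0$. By (A.7),

$$\varepsilon W'\le f\{2\varepsilon+2\varepsilon h/\sqrt{3\kappa}\}\le fk,$$

and so $k'\ge fk/\varepsilon\ge k^{3/2}/(\sqrt2\,\varepsilon)$. If $k$ ever exceeded $6\kappa$, it would therefore become infinite at a finite point. This is impossible because $u>0$, and the claim follows. By (A.9), we also have $f=O(1)$ and $k'=O(\kappa/\varepsilon)$ on $[-1,1]$.

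*Step 3: The variance of a score.* We show that, when $\mathbf Z_i$ has distribution $P_i$,

$$\operatorname{Var}(X_i)\le1-W(\theta_i).\tag{A.10}$$

In cases (i) and (ii), $\operatorname{Var}(X_i)+W(EX_i)$ is a convex function of the vector of scores, which ranges over a cube. At a vertex, $X_i^2=1$ and $EX_i\in1+h\mathbb Z$, so the function equals 1. This proves (A.10).

In case (iii), let $\mu$ and $\mu'$ be the means of $X_i$ under the two strategies. Under $\phi$, the score is the mean of a simple random sample of at least two fixed values in $[-1,1]$, or a fixed convex combination of two such means. Its variance is at most $(1-\mu^2)/2$, by convexity in the latter case. The same holds under $\psi$. Hence

$$\operatorname{Var}(X_i)\le\frac{(\mu-\mu')^2}4+\frac{2-\mu^2-\mu'^2}4=\frac{1-\mu\mu'}2\le1-\frac{|\mu+\mu'|}2.$$

This is (A.10), because $W(t)=|t|$ on $[-1,1]$ when $M=2$.

Write $v=N\operatorname{Var}(T)$. By Jensen's inequality, and by (A.5) for the two-stage design, both designs satisfy

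$$v\le1-W(\theta)+O(\varepsilon^2).\tag{A.11}$$

*Step 4: The upper bound.* We use the zero-bias coupling of Goldstein and Reinert (1997). If $T$ is an average of $m$ independent variables in $[-1,1]$ and has mean $\theta$, it provides $T^*\in[-1,1]$ with $|T^*-T|\le2/m$ and

$$E\{(T-\theta)f(T)\}=\operatorname{Var}(T)\,Ef'(T^*).$$

Let $\bar k=Ek(T)$. Under design $P$, the bound on $k'$ gives

$$\varepsilon N\,E\{(T-\theta)f(T)\}=v\bar k+O(\kappa\varepsilon).\tag{A.12}$$

For the two-stage design, apply the coupling given $\Pi$, with $m=N/2$. The main term becomes $E[v_\Pi E\{k(T)\mid\Pi\}]$. List the pairs in random order. Conditioning on one pair changes the distribution of another by $O(1/N)$ in total variation, so distinct terms of the last sum in (A.4) have covariance $O(1/N)$. Thus $\operatorname{Var}(v_\Pi)=O(1/N)$. Since $Ev_\Pi=v$ and $0\le k\le6\kappa$, (A.12) holds for this design too.

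Put $\gamma=1/(1+6\kappa)$, so that $T^\dagger=T-\gamma f(T)/\sqrt N$ and $\gamma\bar k\le1-\gamma$. The Lipschitz bound in Step 1 gives $EW(T)\le W(\theta)+O(\varepsilon^2+\varepsilon h)$. Using $\gamma^2\le\gamma$ with (A.9), (A.11), and (A.12),

$$\begin{aligned}N\,E(T^\dagger-\theta)^2&\le v(1-\gamma\bar k)+\gamma\{\bar k+EW(T)-\Lambda\}+O(\kappa\varepsilon)\\&\le1-\gamma\Lambda-W(\theta)(1-\gamma-\gamma\bar k)+O(\kappa^{3/2})\\&\le1-\Lambda+6\kappa\Lambda+O(\kappa^{3/2}).\end{aligned}$$

Since $\kappa=O(\Lambda)$, the error is $O(\kappa^{1/2}\Lambda)=O(N^{-1/6}\Lambda)$.

*Step 5: Random signs with a prescribed effect.* Let $a$ be an endpoint of a lattice cell that meets $[-1/4,1/4]$. We construct random signs for one group such that $\theta_i=a$ surely and every sign has mean $a$.

In case (i), give the sign $+1$ to a uniformly chosen set of $M(1+a)/2$ programs of $\psi$, and $-1$ to its other programs.

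In case (iii), use one sign for all programs of $\phi$ and one for all programs of $\psi$. Both equal $a$ if $a=\pm1$. If $a=0$, they are opposite, with a fair choice of which is positive. The resulting outcomes satisfy stratified interference.

In case (ii), (A.6) gives $d\ge4$, so $h\le1/4$ and $|a|\le1/2$. If fractions $p$ and $p'$ of the programs of $\phi$ and $\psi$ have sign $+1$, then $\theta_i=p+p'-1$. By Bézout's identity, the equation $p+p'=1+a$ has solutions with $p\in M_\phi^{-1}\mathbb Z$ and $p'\in M_\psi^{-1}\mathbb Z$. The values of $p$ in these solutions are spaced $1/d$ apart.

Choose between the two values bracketing $(1+a)/2$ so that $Ep=(1+a)/2$. Both $p$ and $p'$ are then within $1/4$ of $(1+a)/2$, so they lie in $[0,1]$. Placing the positive signs uniformly within each strategy gives the required distribution.

*Step 6: The lower bound.* We adapt the van Trees argument (see Gill and Levit 1995) to a finite-population estimand. Fix a smooth function $\chi$ that equals 1 on $[-1/8,1/8]$, is positive on $(-1/4,1/4)$, and vanishes elsewhere. Put $\omega=\chi u/\|\chi u\|$, where $\|\cdot\|$ is the $L^2$ norm.

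The norm $\|\chi u\|$ is bounded away from zero, because $u$ decreases in $|t|$ and $\int t^2u^2\le\Lambda=O(1)$. Integration by parts in the eigenvalue equation then gives

$$J\equiv\varepsilon^2\|\omega'\|^2+\int W\omega^2=\Lambda+\varepsilon^2\frac{\|\chi'u\|^2}{\|\chi u\|^2}=\Lambda+O(\varepsilon^2).$$

Draw $t$ from the density $\omega^2$. Given $t$, draw $a_1,\ldots,a_N$ independently from the two lattice points bracketing $t$, with mean $t$. Then $E(a_i^2\mid t)=W(t)$. Generate each group from Step 5, so that $\theta=\sum_ia_i/N$. By (A.1), under any design the Bayes estimator $\delta$ is a function of $\mathbf X$ alone.

Let $D=\sum_i(X_i-a_i)/N$. Then $E(D\mid t)=0$ and $E(D^2\mid t)=\{1-W(t)\}/N$. For $x=\pm1$, direct calculation gives

$$E\{(X_i-a_i)I[X_i=x]\mid t\}=\frac{x\{1-W(t)\}}2.$$

Writing $p_t(\mathbf x)=\prod_i(1+tx_i)/2$, we obtain

$$E\{D\,I[\mathbf X=\mathbf x]\mid t\}=\frac{1-W(t)}N\,\frac{\partial p_t(\mathbf x)}{\partial t}.$$

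On $(-1/4,1/4)$, define $g=\{(1-W)\omega^2\}'/(N\omega^2)$, and let $H=D+g(t)$. For every $\mathbf x$,

$$E\{H\,I[\mathbf X=\mathbf x]\}=\frac1N\int\frac{\partial}{\partial t}\{(1-W)\omega^2p_t(\mathbf x)\}\,dt=0.$$

Thus $H$ is orthogonal to every function of $\mathbf X$, and so $E\{(\delta-\theta)H\}=E(DH)=ED^2$. Expanding $E(\delta-\theta-H)^2\ge0$ gives $E(\delta-\theta)^2\ge ED^2-Eg^2$.

On the support of $\omega$ we have $0\le W\le1$ and $|W'|\le2$. Therefore

$$N\,Eg^2=\frac1N\|2(1-W)\omega'-W'\omega\|^2\le(\varepsilon\|\omega'\|+\varepsilon)^2.$$

It follows that

$$NR\ge1-J-2\varepsilon\sqrt J-\varepsilon^2\ge1-\Lambda-O(\varepsilon^{1/2}\Lambda),$$

where the last step uses $\varepsilon\le\Lambda$. Together with Step 4, this proves the theorem.

*Proof of the corollary.* The first case follows from $\varepsilon\le\Lambda\le\varepsilon+M^{-2}$. In the other two cases, $\varepsilon/h^2\to0$.

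For even $M$, we have $h|t|\le W\le h|t|+t^2$. Using the lowest eigenfunction for $h|t|$ as a trial function gives

$$0\le\Lambda-\zeta(\varepsilon h)^{2/3}=O\{(\varepsilon^2/h)^{2/3}\}=o\{(\varepsilon h)^{2/3}\}.$$

For odd $M$, we have $W(0)=M^{-2}$ and $\kappa=o(h^2)$, so (A.8) gives $\Lambda\sim M^{-2}$. Substitution in (6) completes the proof.
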